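# Exact Minimax Comparison of Two Regression Curves: Unequal Smoothing and Unequal Penalties

Claude

*Autonomous unpublished manuscript*

*Two curves are observed in Gaussian white noise with known precision functions, and each lies in a Sobolev ball of integer order. We find the exact asymptotic minimax power for testing their equality. We also find the exact detection boundary when the radii contain an unknown common factor in a polynomial range. For equal radii, tests based on the difference of the observations can be optimal if and only if the two precision functions coincide. Otherwise the curves should be smoothed differently, and the price of adaptation falls strictly below the usual* $\sqrt{2\ln\ln n}$. *The saving comes from letting the pooled curve set a separate penalty for each bandwidth. The resulting test keeps its level for every common curve, yet has the same detection boundary as if that curve were known to be zero. The minimax constants carry over to Gaussian regression on quantile designs with known variances, under a mild bound on first derivatives.*

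**Keywords** Adaptive testing; Comparison of regression curves; Exact constant; Generalized likelihood ratio; Unequal designs.

**Mathematics Subject Classification** Primary 62G10; Secondary 62C20.

## 1. Introduction

Regression curves are often compared from samples of different quality. Suppose that

$$y_{ij}=f_i(x_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,2,$$

where sample $i$ has design density $\Gamma_i$ on $[0,1]$ and error variance $\sigma_i^2$. With $n=n_1+n_2$, its local precision is $nd_i$, where $d_i=n_i\Gamma_i/(n\sigma_i^2)$. The problem is to test

$$H_0:f_1=f_2\quad\text{versus}\quad H_1:f_1\ne f_2.\tag{1}$$

Zou et al. (2010) treated (1) with a generalized likelihood ratio (GLR) statistic, building on Fan et al. (2001) and Dette and Neumeyer (2001). They fit each sample and the precision-weighted pooled sample with a single bandwidth. They select it by the rule of Guerre and Lavergne (2005), which uses one penalty parameter for all candidates. Their Remark 2.3 suggests giving the three fits different bandwidths and leaves this open. Their Remark 2.9 observes that the power depends on the individual curves as well as on their difference.

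These remarks lead to a more basic question: *can anything other than the difference of the samples help to decide whether the difference of the curves is zero?* One might expect not. The pooled noise is independent of the noise in the difference, and the pooled mean is a nuisance parameter. However, smoothness is assumed of each curve, and this links the pooled mean to the difference.

The closest exact results concern a single signal. Ermakov (1990) found the minimax power over an ellipsoid. Spokoiny (1996) showed that adaptation costs a factor of order $\sqrt{\ln\ln n}$, and Ingster and Suslina (2003, Ch. 7) give the sharp factor $\sqrt{2\ln\ln n}$. Ji and Nussbaum (2017) studied an unknown radius. Comminges and Dalalyan (2013) obtained exact constants for composite nulls defined by a quadratic functional that is diagonal together with one ellipsoid. Our problem has two ellipsoids, and they are not diagonal together with the distance. For two samples from densities, Rohde (2011) studied minimax efficiency with the mixed density held fixed, and Xing et al. (2019) obtained optimal rates for a likelihood ratio test.

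We answer the question in the white noise version of (1) through three constants $\mathcal K_0\le\mathcal K_1\le\mathcal K_2$, a larger constant meaning more power.

* $\mathcal K_0$ is Ermakov's constant. It governs tests based on the difference.
* $\mathcal K_1$ governs the two-sample problem with known radii. It is reached by GLR statistics with three different smoothers.
* $\mathcal K_2$ governs the simple null $f_1=f_2=0$. It also governs the *composite* null once the radii contain an unknown factor in a polynomial range.

For equal radii, both inequalities are strict unless $d_1\equiv d_2$. To our knowledge, the constant $\mathcal K_1$ and its replacement by $\mathcal K_2$ under adaptation are new. The use of an independent pooled statistic to prioritize tests comes from multiple testing (Bourgon et al., 2010; Cai et al., 2019). The latter authors also point out that differencing loses information when both mean vectors are sparse. Our saddle point argument follows Ermakov's, and our treatment of boundaries follows Nussbaum (1985).

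Section 2 constructs the tests and states the theorems. Section 3 compares the constants, and the Appendix contains the proofs.

## 2. Methodology

### 2.1. *Testing Procedure*

We observe

$$\mathrm dY_i(x)=f_i(x)\,\mathrm dx+\{nd_i(x)\}^{-1/2}\,\mathrm dW_i(x),\qquad 0\le x\le1,\tag{2}$$

where $W_1,W_2$ are independent Brownian motions. Put

$$p=\frac{d_1}{d_1+d_2},\qquad q=1-p,\qquad d_0=\frac{d_1d_2}{d_1+d_2}.$$

As in Zou et al. (2010), the size of $\delta=f_2-f_1$ is measured by $\zeta_\delta=\int d_0\delta^2$. Let $\mathcal W(M)=\{f\in H^s[0,1]:\|f^{(s)}\|_2\le M\}$. The alternatives are

$$\mathcal A(M,\zeta)=\{(f_1,f_2):f_1\in\mathcal W(m_1M),\ f_2\in\mathcal W(m_2M),\ \zeta_\delta\ge\zeta\}.$$

The main case is $m_1=m_2=1$.

We describe the tests when $d_1,d_2$ are constant on each interval of a finite partition. Continuous precisions are handled by approximation in the Appendix.

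On each interval, take the orthonormal eigenbasis of the form $\int(f^{(s)})^2$ on $H^s$, with no boundary conditions. Index all these functions by $k$. Write $\mu_k$ for their eigenvalues and $Y_{ik},f_{ik}$ for the coefficients of the data and the curves. In a term indexed by $k$, functions of $x$ take their value on the corresponding interval. Define

$$X_k=\sqrt{nd_0}\,(Y_{2k}-Y_{1k}),\qquad P_k=\sqrt{n(d_1+d_2)}\,Y_{0k},\qquad Y_{0k}=pY_{1k}+qY_{2k}.$$

These variables are independent and normal with unit variance. Denote their means by $\xi_k$ and $\eta_k$. Under $H_0$ every $\xi_k$ is zero.

Suppose that the three fits multiply $Y_{0k},Y_{1k},Y_{2k}$ by $S_0,S_1,S_2$, and put $w_i=2S_i-S_i^2$. Coordinate $k$ contributes the following to the known-variance GLR statistic:

$$\begin{aligned}&n\sum_{i=1}^2d_i\{(Y_{ik}-S_0Y_{0k})^2-(Y_{ik}-S_iY_{ik})^2\}\\&\quad=(qw_1+pw_2)X_k^2+2\sqrt{pq}\,(w_2-w_1)X_kP_k+(pw_1+qw_2-w_0)P_k^2.\end{aligned}\tag{3}$$

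Equal smoothers leave only the difference $X_k$. Unequal smoothers add a cross term, whose mean is zero under every null.

**The weights.** For $0<\beta<1$ and $c\in\mathbb R$, let

$$B(c)=(1-\beta)\frac{c^2}{m_1^2}+\beta\frac{(1-c)^2}{m_2^2},\qquad e=\frac{q-c}{\sqrt{pq}}.$$

Here $c$ describes how a coefficient of the difference is shared: $f_{1k}=-c\delta_k$ and $f_{2k}=(1-c)\delta_k$, which gives $\eta_k=e\xi_k$. Let $\theta\in(0,1)$ minimize $B$, and put

$$t_*=\frac1{B(\theta)}=\frac{m_1^2}{1-\beta}+\frac{m_2^2}{\beta}.$$

Let $\phi_0(y)=1$, $\phi_1(y)=1+2y$ and $\phi_2(y)=(1+y)^2$. For $r=0,1,2$ define

$$\Psi_r(x,t)=\max_c\frac{\{1-tB(c)\}_+^2}{\phi_r(e^2)},\qquad F_r(\beta)=\int\Psi_r\,\mathrm d\nu,\tag{4}$$

where

$$\int g\,\mathrm d\nu=\frac1\pi\int_0^1\!\int_0^\infty g(x,\omega^{2s})\,d_0(x)^{1/(2s)}\,\mathrm d\omega\,\mathrm dx.$$

The three constants are

$$\mathcal K_r=\frac{8s^2}{(4s+1)^{2+1/(2s)}\,F_r^*},\qquad F_r^*=\min_{0<\beta<1}F_r(\beta).\tag{5}$$

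For each $r$, fix a minimizing $\beta$. For $0<t<t_*$, let $c=c(x,t)$ be the maximizer in (4). Set $c=q$ at $t=0$ and $c=\theta$ for $t\ge t_*$. Put $v=\{1-tB(c)\}_+/\phi_r(e^2)$, and let $A$ be

$$v\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad v\begin{pmatrix}1&e\\e&0\end{pmatrix},\qquad v\begin{pmatrix}1&e\\e&e^2\end{pmatrix}$$

for $r=0,1,2$, respectively. Given a bandwidth $h$, a subscript $k$ means evaluation at $t_k=h^{2s}\mu_k/d_0$. Define the finite sums

$$Z_r(h)=\sum_k\{A_k^{11}(X_k^2-1)+2A_k^{12}X_kP_k\},\qquad V_r(h)=\sum_kA_k^{22}(P_k^2-1).$$

Note that $V_0=V_1=0$. Let $\hat p_r(h)$ be the upper-tail $p$-value of $Z_r(h)$ computed with $(P_k)$ held fixed and the $X_k$ independent standard normal. Under every null it is uniform conditionally on $(P_k)$.

**Known radii.** The test is

$$\text{reject }H_0\text{ if }\hat p_1(h)\le\alpha,\qquad\text{where }h^{2s}=\frac{\zeta}{(4s+1)M^2}.\tag{6}$$

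**Unknown $M$.** Put $L=\ln\ln n$, $\gamma_n=\sqrt{2L}$ and $J=\lceil L^2\ln n\rceil$. Use the grid $h_j=(\ln n)^{-1}\exp(-j/L)$, $0\le j\le J$.

Let $\bar V_j$ be $V_2(h_j)$ divided by its standard deviation at $f_1=f_2=0$, with $0/0=0$. Truncate $\bar V_j$ to $[0,\gamma_n]$ and call the integer part $\ell_j$. Define

$$R_j=\#\{i\ge j:\ell_i=\ell_j\},\qquad\alpha_j=\frac{\alpha R_j^{-1}}{2\sum_iR_i^{-1}}.$$

The adaptive test is

$$\text{reject }H_0\text{ if }\min\{\hat p_0(h_j),\hat p_2(h_j)\}\le\alpha_j\text{ for some }j.\tag{7}$$

Thus a bandwidth is penalized only for those finer bandwidths at which the pooled curve shows similar energy.

The $\alpha_j$ depend only on $(P_k)$. Conditioning therefore shows that (6) has size exactly $\alpha$, and (7) has size at most $\alpha$, for every common curve in $L^2[0,1]$.

### 2.2. *Main Results*

**Conditions**

(C1) The functions $d_1,d_2$ are known, positive and independent of $n$. Either both are continuous on $[0,1]$ or both are step functions.

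(C2) The integer $s\ge1$, the numbers $m_1,m_2>0$ and the level $\alpha\in(0,1)$ are fixed.

For $\mathcal N\subset L^2[0,1]$, define the minimax power

$$\Pi(\mathcal N,\mathcal A)=\sup_\varphi\inf_{(f_1,f_2)\in\mathcal A}E\varphi,$$

where the supremum is over randomized tests of level $\alpha$ for $f_1=f_2\in\mathcal N$. Let $\Pi^{\rm diff}(\mathcal A)$ be the same quantity for tests that observe only $Y_2-Y_1$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and

$$U=n\zeta\,(\zeta/M^2)^{1/(4s)}.$$

**Theorem 2.1.** *Assume* C1–C2. *Let $\mathcal A=\mathcal A(M,\zeta)$, where $nM^2\to\infty$ and $U\to u\in(0,\infty)$. If $\mathcal N$ contains $\mathcal W(\max\{m_1,m_2\}M)$, then*

$$\Pi(\mathcal N,\mathcal A)\to\Phi\big(u\sqrt{\mathcal K_1}-z_\alpha\big).$$

*For step precisions, the test* (6) *attains this limit. Moreover,*

$$\Pi^{\rm diff}(\mathcal A)\to\Phi\big(u\sqrt{\mathcal K_0}-z_\alpha\big),\qquad\Pi(\{0\},\mathcal A)\to\Phi\big(u\sqrt{\mathcal K_2}-z_\alpha\big).$$

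The optimal statistic has the form anticipated in Remark 2.3 of Zou et al. (2010).

**Proposition 2.1.** *Assume* C1–C2 *with step precisions. Up to centering, $Z_1(h)$ is the sum of* (3) *with $S_i=1-\sqrt{1-w_i}\in[0,1]$, where*

$$w_1=\frac{vc}q,\qquad w_2=\frac{v(1-c)}p,\qquad w_0=pw_1+qw_2.$$

*If $m_1=m_2$ and $d_1/d_2$ is a constant greater than one, then $S_1>S_0>S_2$ for $0<t<t_*$. In that case the more precise curve is smoothed less.*

For the adaptive problem, fix $-1/2<a<b$ and $\kappa>0$. Put

$$\zeta_n(M)=M^{2/(4s+1)}\Big(\frac{\kappa\gamma_n}n\Big)^{4s/(4s+1)},\qquad\mathcal A_n=\bigcup_{n^a\le M\le n^b}\mathcal A(M,\zeta_n(M)).$$

Then $U=\kappa\gamma_n$ for every $M$.

**Theorem 2.2.** *Assume* C1–C2, *and let $\mathcal N$ be any subset of $L^2[0,1]$ containing $0$. Then*

$$\Pi(\mathcal N,\mathcal A_n)\to\begin{cases}1,&\kappa^2\mathcal K_2>1,\\ \alpha,&\kappa^2\mathcal K_2<1.\end{cases}$$

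*For step precisions, the test* (7) *attains the first limit. The same dichotomy holds for $\Pi^{\rm diff}(\mathcal A_n)$ with $\mathcal K_0$ in place of $\mathcal K_2$.*

**Remark 2.1.** With known radii, the best normal shift is $U\sqrt{\mathcal K_1}$. In these units the adaptive boundary is

$$\sqrt{2\,(\mathcal K_1/\mathcal K_2)\ln\ln n}.$$

By Proposition 3.1 below, this is strictly smaller than $\sqrt{2\ln\ln n}$ unless $m_1d_1\equiv m_2d_2$. Energy in the pooled curve is no evidence against $H_0$, because a common curve can imitate it. It does, however, indicate which bandwidth to examine.

**Remark 2.2.** For $s=2$, the boundary is $\zeta_\delta=\mathcal K_2^{-4/9}(M^2)^{1/9}(\gamma_n/n)^{8/9}$. These exponents agree with Theorem 2.2 of Zou et al. (2010), which gives a sufficient condition with an unspecified constant. Our boundary does not depend on $\alpha$. A Bonferroni combination therefore attains it simultaneously for any finite set of triples $(s,m_1,m_2)$.

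### 2.3. *Regression Observations*

**Corollary 2.1.** *Assume* C2. *In the regression model, let the errors be independent $N(0,\sigma_i^2)$ with known variances, let $n_i/n$ be fixed, and let $\Gamma_i$ be known, positive and continuous. Suppose that $x_{ij}$ is a nonrandom point between the $(j-1)/n_i$ and $j/n_i$ quantiles of $\Gamma_i$. Restrict all curves by $\|f'\|_2\le D_n$, where $D_n=o(\sqrt n)$ and $D_n\ge\max\{m_1,m_2\}M$ for every $M$ considered. Then the limits of $\Pi$ in Theorems* 2.1 *and* 2.2 *remain valid.*

This covers the fixed design (12) of Zou et al. (2010). Their theory also allows random designs, unknown variances and non-Gaussian errors, for which we claim no exact constants.

## 3. Efficiency Assessment

At fixed $M$ and $\zeta$, the quantity $U$ is proportional to $n$. The best test based on the difference therefore needs asymptotically $\sqrt{\mathcal K_1/\mathcal K_0}$ times as many observations as the optimal test. Under adaptation, the factor is $\sqrt{\mathcal K_2/\mathcal K_0}$.

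**Proposition 3.1.** *Assume* C1–C2.

(i) *The constant for the difference is*
$$\mathcal K_0=\frac{\pi(2s+1)}{(4s+1)^{1+1/(2s)}(m_1+m_2)^{1/s}\int_0^1d_0^{1/(2s)}}.$$

(ii) *If $m_1d_1\equiv m_2d_2$, the three constants are equal. Otherwise $\mathcal K_0<\mathcal K_1<\mathcal K_2$.*

(iii) *If $m_1=m_2$, then $\mathcal K_2\le2^{1/s}\mathcal K_0$. If also $d_1/d_2$ is a constant tending to infinity, then $\mathcal K_1/\mathcal K_0$ and $\mathcal K_2/\mathcal K_0$ both tend to $2^{1/s}$.*

(iv) *If $d_1/d_2\equiv R\ge1$ and $m_2/m_1\to0$, then $\mathcal K_1/\mathcal K_0\to1+2R$ and $\mathcal K_2/\mathcal K_0\to(1+R)^2$.*

By (ii), unequal designs alone make differencing inefficient, even when the sample sizes, variances and radii are all equal.

Part (iii) describes a new curve compared with a large reference sample. Differencing then costs up to about 41% more observations for $s=1$, and about 19% more for $s=2$.

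By (iv), the loss is unbounded over unequal radii and precisions, and the factor $\mathcal K_1/\mathcal K_2$ in Remark 2.1 can be arbitrarily small.

All these comparisons are asymptotic. Since $\ln\ln n$ grows slowly, Theorem 2.2 should not be read as a small-sample approximation.

## Appendix

Constants $C$ do not depend on $n$, $h$, $M$ or the curves. The Frobenius norm is written $\|\cdot\|_F$. We use the representation

$$B(c)=\lambda\{(c-\theta)^2+\theta(1-\theta)\},\qquad\lambda=\frac{1-\beta}{m_1^2}+\frac\beta{m_2^2}.$$

**Lemma A.1.** *Fix $r\in\{0,1,2\}$.*

(i) *For any $\beta$ and $0<t<t_*$, the maximizer $c$ in* (4) *is unique, lies between $q$ and $\theta$, and is continuous in $(\beta,q,t)$. If $r\ge1$, then $|ve|\le Ct$, and $e=0$ only where $q=\theta$.*

(ii) *The minimum $F_r^*$ is attained, and is continuous under uniform convergence of the precisions. At a minimizer,*

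$$\int\frac{tvc^2}{m_1^2}\,\mathrm d\nu=\int\frac{tv(1-c)^2}{m_2^2}\,\mathrm d\nu=\frac{F_r^*}{4s},\qquad\int v\,\mathrm d\nu=\frac{4s+1}{4s}F_r^*.\tag{A.1}$$

*If $q\equiv\theta$ at a minimizer, then $m_1d_1\equiv m_2d_2$.*

(iii) *We have $\|A\|_F^2=\Psi_r$. For all $z=(\xi,\eta)^\top$,*

$$z^\top Az\ge\xi^2-t\Big\{\frac{1-\beta}{m_1^2}(\sqrt{pq}\,\eta-q\xi)^2+\frac\beta{m_2^2}(\sqrt{pq}\,\eta+p\xi)^2\Big\}.\tag{A.2}$$

*Proof.* (i) Regard $N=1-tB(c)$ as a function of $e$. It is strictly concave, while $\sqrt{\phi_r(e^2)}$ is convex. Projecting $c$ onto the interval between $q$ and $\theta$ does not decrease $N$ or increase $\phi_r$. Hence that interval contains a maximizer.

The function $N-\sqrt{\Psi_r}\sqrt{\phi_r(e^2)}$ is strictly concave and nonpositive, and it vanishes exactly at the maximizers. The maximizer is therefore unique, and its continuity follows by compactness. The first-order condition is

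$$N'(e)=2t\lambda\sqrt{pq}\,(c-\theta)=ve\,\phi_r'(e^2).\tag{A.3}$$

Since $\phi_r'\ge2$ for $r\ge1$, the remaining assertions follow.

(ii) Taking $c=\theta$ gives $F_r(\beta)\ge C^{-1}t_*^{1/(2s)}$, with $C$ independent of $\beta$. This bound diverges at both ends of $(0,1)$, uniformly under small perturbations of the precisions. On compact sets of $\beta$, the integrand is bounded, has bounded support and is continuous in its parameters. This proves attainment and continuity.

We may differentiate (4) with the maximizer held fixed, by Danskin's theorem. Indeed, the maximizer is unique for $0<t<t_*$, and for $t\ge t_*$ the derivative vanishes at every $c$. With $t=\omega^{2s}$, we obtain

$$\partial_\beta\Psi_r=2tv\Big\{\frac{c^2}{m_1^2}-\frac{(1-c)^2}{m_2^2}\Big\},\qquad\omega\,\partial_\omega\Psi_r=-4s\,tvB(c).$$

At a minimizer, the first identity shows that the first two integrals in (A.1) are equal. Integrating the second by parts gives $F_r^*=4s\int tvB\,\mathrm d\nu$. Together with $\Psi_r=v(1-tB)$, this proves (A.1).

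If $q\equiv\theta$, then $c\equiv q$. Now (A.1) gives $q/m_1=p/m_2$, which is $m_1d_1=m_2d_2$.

(iii) The norm is $v^2\phi_r(e^2)=\Psi_r$. By homogeneity and continuity, it suffices to prove (A.2) for $z=(1,y)^\top$. Its right side is then $N(y)$. Its left side is $v$, $v(1+2ey)$ or $v(1+ey)^2$, according to $r$.

For $0<t<t_*$, the left side minus the right side is convex in $y$. It vanishes at $y=e$, and by (A.3) so does its derivative. It is therefore nonnegative. For $t=0$ there is equality, and for $t\ge t_*$ we have $A=0$ and $N\le0$. ∎

**Proof of Proposition 3.1.** Put

$$I=\int(1-t)_+^2\,\mathrm d\nu=\frac{8s^2}{\pi(2s+1)(4s+1)}\int_0^1d_0^{1/(2s)}.$$

Then $F_0(\beta)=t_*^{1/(2s)}I$. The least value of $t_*$ is $(m_1+m_2)^2$, which proves (i).

Clearly $F_0\ge F_1\ge F_2$. If $m_1d_1\equiv m_2d_2$, then $B(q)=(m_1+m_2)^{-2}$ for all $\beta$. Taking $c=q$ gives $F_2(\beta)\ge F_0^*$, so the constants are equal.

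Otherwise, let $\beta$ minimize $F_r$, where $r\in\{0,1\}$. By Lemma A.1(ii), $q\ne\theta$ on a set of positive measure. On that set, for $0<t<t_*$, the maximizer for $\Psi_{r+1}$ has $e\ne0$, so $\Psi_{r+1}<\Psi_r$. Hence $F_{r+1}^*<F_r^*$, proving (ii).

The ratios of the constants are unchanged by a common scaling of $m_1,m_2$, so take $m_1=1$. If $m_2=1$, then $B(q)\le1$, and so $F_2^*\ge I=2^{-1/s}F_0^*$. As $q\to0$, the denominator $\phi_1(e^2)$ diverges unless $c\to0$. For fixed $\beta$, dominated convergence gives $F_1(\beta)/I\to\beta^{-1/(2s)}$. Letting $\beta\to1$ proves (iii).

In (iv), the choice $c=\theta$ has $e^2\le R$, so $F_r^*\ge F_0^*/\phi_r(R)$. For the reverse bound, take $\beta=m_2/(1+m_2)$. Then

$$B(c)=\frac{c^2+(1-c)^2/m_2}{1+m_2},\qquad t_*=(1+m_2)^2.$$

For fixed $t>0$, positivity of $1-tB(c)$ forces $c\to1$, and hence $e^2\to R$. Therefore $\limsup F_r(\beta)/I\le1/\phi_r(R)$, while $F_0^*/I\to1$. ∎

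**Proof of Proposition 2.1.** Substitution in (3) gives $vX_k^2+2veX_kP_k$. The $w_i$ are nonnegative, so it remains to show that they are at most one.

For $r=1$, (A.3) reads $v(c-q)=pq\,t\lambda(\theta-c)$. Combining this with $v(1+2e^2)=1-tB(c)$ gives, for $0<t<t_*$,

$$1-w_1=t\lambda\{(\theta-c)^2+\theta(1-\theta)+2(c-q)(\theta-c)-p(\theta-c)\}.$$

The expression in braces is concave in $c$. It equals $q(1-\theta)$ at $c=q$ and $\theta(1-\theta)$ at $c=\theta$. Hence $w_1\le1$, and $w_2\le1$ by symmetry. For the other values of $t$, all the $w_i$ are $0$ or all are $1$.

Now let $m_1=m_2$, and let $q<1/2$ be constant. If $\theta\le q$, then $c<1/2$ everywhere, which contradicts (A.1). Thus $\theta>q$, and Lemma A.1(i) gives $c>q$ for $0<t<t_*$. This is equivalent to $w_1>w_2$. ∎

**Reduction to step precisions.** For continuous $d_i$, choose step functions $d_i^-\le d_i\le d_i^+$ uniformly close to $d_i$. Adding independent noise turns the experiment with precisions $d_i^+$ into (2), and turns (2) into the experiment with precisions $d_i^-$. This operation preserves the class of randomized tests based on the difference.

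The three versions of $\zeta_\delta$ have ratios uniformly close to one. So do the three versions of $\mathcal K_r$, by Lemma A.1(ii). It therefore suffices to prove the theorems for step precisions, which we now assume.

For lower bounds we use the eigenbases of the same form on $H_0^s$ of each interval, and call these the clamped basis. Finite expansions in this basis belong to $H_0^s[0,1]$ and satisfy $\|f^{(s)}\|_2^2=\sum\mu_kf_k^2$. In the basis of Sec. 2.1, the same identity holds for every $f\in H^s[0,1]$.

On an interval of length $l$, both form domains differ from the periodic one by finite codimension. By the min–max principle, the $j$th eigenvalue in either basis is $(\pi j/l+O(1))^{2s}$. Consequently, as $h\to0$,

$$h\sum_kg_k\to\int g\,\mathrm d\nu\tag{A.4}$$

for every bounded $g(x,t)$ that is constant in $x$ on each interval, and is piecewise continuous with bounded support in $t$.

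With $h$ as in (6), direct substitution gives

$$n(\zeta-h^{2s}M^2)\sqrt{\frac h{2F_r^*}}=U\sqrt{\mathcal K_r},\qquad n\zeta\asymp nh^{2s}M^2\asymp Uh^{-1/2}.\tag{A.5}$$

In particular, $h\asymp\{U/(nM^2)\}^{2/(4s+1)}$.

**Lemma A.2.** *Let $g$ be a standard normal vector and $H$ a symmetric matrix with operator norm at most $C_0$. Let $T=g^\top Hg-\operatorname{tr}H+2w^\top g$, with variance $\sigma^2=2\|H\|_F^2+4|w|^2$. As $\sigma\to\infty$, $T/\sigma$ tends in law to $N(0,1)$, uniformly in $H$ and $w$. Also,*

$$\Pr(T\ge y\sigma)\le\exp(-y^2/2+Cy^3/\sigma),\qquad0\le y\le\sigma/(4C_0).$$

*Proof.* Diagonalize $H$, with eigenvalues $a_i$, and express $w$ in the same basis. For $|x|\le1/(4C_0)$,

$$\ln E\exp(xT)=\sum_i\Big\{-xa_i-\tfrac12\ln(1-2xa_i)+\frac{2x^2w_i^2}{1-2xa_i}\Big\}=\tfrac12x^2\sigma^2+O(|x|^3\sigma^2).$$

Take $x=y/\sigma$. Convergence of moment generating functions gives the first claim, and Markov's inequality gives the second. ∎

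Put $Q_r=Z_r+V_r$ and $z_k=(\xi_k,\eta_k)^\top$. Let $\sigma_{Z,r}^2$ and $\sigma_{V,r}^2$ be the variances of $Z_r$ and $V_r$ at $f_1=f_2=0$. By (A.4),

$$\sigma_{Z,r}^2+\sigma_{V,r}^2=2\sum_k\|A_k\|_F^2\sim\frac{2F_r^*}h,\qquad\sigma_{Z,r}^2\asymp h^{-1}.$$

**Lemma A.3.** *If $f_i\in\mathcal W(m_iM)$ for $i=1,2$, then*

$$EQ_r\ge n(\zeta_\delta-h^{2s}M^2),\tag{A.6}$$

$$\sum_k(|A_k^{12}|+A_k^{22})\eta_k^2\le Cnh^{2s}M^2,\qquad\sum_k|A_kz_k|^2\le Cn(\zeta_\delta+h^{2s}M^2).\tag{A.7}$$

*If $h\to0$ and $nh^{2s+1}M^2\to0$, the conditional variance used to compute $\hat p_r$ is $\sigma_{Z,r}^2\{1+o_P(1)\}$, uniformly in the curves.*

*Proof.* We have

$$\sqrt{nd_0}\,f_{1k}=\sqrt{pq}\,\eta_k-q\xi_k,\qquad\sqrt{nd_0}\,f_{2k}=\sqrt{pq}\,\eta_k+p\xi_k,$$

and $\sum\xi_k^2=n\zeta_\delta$. Summing (A.2) gives (A.6).

The same identities give $\sum t_k\eta_k^2\le Cnh^{2s}M^2$. By Lemma A.1(i), $|A_k^{12}|+A_k^{22}\le C\min(1,t_k)$, and (A.7) follows.

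The conditional variance minus $\sigma_{Z,r}^2$ equals $4\sum(A_k^{12})^2(P_k^2-1)$. This has mean $O(nh^{2s}M^2)$ and variance $O(h^{-1}+nh^{2s}M^2)$, so it is $o_P(h^{-1})$. ∎

**Lemma A.4.** *Use the clamped basis, take $h$ from* (6), *and put $\tau=4s\,nh\zeta/\{(4s+1)F_r^*\}$. Draw the curves by*

$$z_k=\sqrt{\tau v_k}\,g_k\,(1,e_k)^\top,$$

*where the $g_k$ are independent standard normal variables. As $h\to0$, we have $\zeta_\delta/\zeta\to1$ and $\|f_i^{(s)}\|_2/(m_iM)\to1$ in probability. Furthermore,*

$$\tau=O(U\sqrt h),\qquad\tfrac12\tau^2\sum_k\|A_k\|_F^2\sim\mathcal K_rU^2.\tag{A.8}$$

*These statements persist if $o(1/h)$ prescribed coordinates are set to zero. The curve $f_0$ with coefficients $pf_{1k}+qf_{2k}$ satisfies $\|f_0^{(s)}\|_2\le\max_i\|f_i^{(s)}\|_2$.*

*Proof.* We have

$$n\zeta_\delta=\tau\sum v_kg_k^2,\qquad nh^{2s}\|f_1^{(s)}\|_2^2=\tau\sum t_kv_kc_k^2g_k^2,$$

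and the same formula holds for $f_2$ with $1-c_k$ in place of $c_k$. Each sum has $O(1/h)$ bounded weights. Chebyshev's inequality, (A.1) and (A.4) give the limits in probability. Equation (A.8) follows from (A.4) and (A.5). Removing $o(1/h)$ bounded weights changes none of these limits.

Finally, $f_{0k}=(q-c_k)\delta_k$, where $c_k$ lies between $q$ and $\theta$. Suppose that $\theta\ge1/2$. If $c_k\ge q$, then $|q-c_k|\le c_k$. If $c_k<q$, then $c_k\ge\theta$, so $|q-c_k|\le1-c_k\le c_k$. Thus $|f_{0k}|\le|f_{1k}|$ for all $k$. Symmetrically, $|f_{0k}|\le|f_{2k}|$ for all $k$ when $\theta\le1/2$. ∎

**Proof of Theorem 2.1.** By (A.5), $h\to0$, $n\zeta\to\infty$ and $nh^{2s+1}M^2\to0$.

*Attainment.* Under any alternative, write $Q_r$ as the sum of its mean, a term linear in the noise, and a centered quadratic form in the noise. By Lemma A.3, the mean is at least $4s\,n\zeta_\delta/(4s+1)$, and the linear term is $O_P(\sqrt{n\zeta_\delta})=o_P(n\zeta_\delta)$. Lemma A.2 and (A.5) now give

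$$Q_r\sqrt{h/(2F_r^*)}\ \ge\ u\sqrt{\mathcal K_r}+T_n-o_P(1)$$

uniformly over $\mathcal A$, where $T_n$ depends only on the noise and tends in law to $N(0,1)$.

For $r=0,1$ we have $Q_r=Z_r$. By Lemmas A.2 and A.3, the conditional critical value on this scale is $z_\alpha+o_P(1)$. For $r=2$ and the simple null, use the unconditional critical value of $Q_2$. This gives the three lower bounds on the minimax power.

*Optimality.* Apply Lemma A.4 with $(1-\epsilon)M$ and $(1+\epsilon)\zeta$. The prior then falls in $\mathcal A$ with probability tending to one. The new limit $u_\epsilon$ of $U$ tends to $u$ as $\epsilon\to0$.

For $r=1$, use the null prior $f_1=f_2=f_0$, which falls in $\mathcal N$ with probability tending to one. For $r=0,2$, use $f_1=f_2=0$.

For $r=1,2$, the pairs $(X_k,P_k)$ are independent centered Gaussian vectors under both mixtures. The null covariance is $I+O(\tau)$, and the alternative covariance minus the null covariance is exactly $\tau A_k$. For $r=0$, only the $X_k$ are observed, and their variances are $1$ and $1+\tau v_k$.

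After diagonalization, the log likelihood ratio under the null mixture is distributed as

$$\frac12\sum_i\Big\{\frac{\chi_i}{1+\chi_i}g_i^2-\ln(1+\chi_i)\Big\}.$$

By (A.8), $\max|\chi_i|\to0$ and $\frac12\sum\chi_i^2\to\mathcal K_ru_\epsilon^2$. The log likelihood ratio thus tends in law to $N(-\mathcal K_ru_\epsilon^2/2,\ \mathcal K_ru_\epsilon^2)$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(u_\epsilon\sqrt{\mathcal K_r}-z_\alpha)$. Let $\epsilon\to0$. ∎

**Proof of Theorem 2.2.** Throughout the range of $M$, the bandwidth in (6) lies between two fixed negative powers of $n$.

*Step 1: impossibility.* Take $r=2$, or take $r=0$ when only the difference is observed. Suppose that $\kappa^2\mathcal K_r<1$.

Consider the values $M_j=n^a(\ln n)^j$ in $[n^a,n^b]$. Their number $J'$ satisfies $\ln J'\sim L$. For each $j$, use the prior of Lemma A.4 with parameters $(1-\epsilon)M_j$ and $(1+\epsilon)\zeta_n(M_j)$.

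Successive bandwidths have ratio $\varrho_n=(\ln n)^{4/(4s+1)}$. In each prior, retain only the coordinates with $t_*\varrho_n^{-2s}\le t_k<t_*$. This removes $o(1/h)$ active coordinates, and the retained sets are disjoint for different $j$. Each prior still falls in $\mathcal A_n$ with probability tending to one, uniformly in $j$.

Under $f_1=f_2=0$, the likelihood ratios $\Lambda_j$ of these mixtures are independent and have mean one. Each retained coordinate perturbs the identity covariance by a matrix of rank one, with eigenvalue $\chi_k=\tau\|A_k\|_F=o(1)$. For small $\epsilon$, (A.8) gives $\sum\chi_k^2\le4\vartheta L$ with some $\vartheta<1$.

Choose $\rho\in(0,1)$ with $(1+\rho)\vartheta<1$. A Gaussian integral gives

$$E\Lambda_j^{1+\rho}=\prod_k(1+\chi_k)^{-\rho/2}(1-\rho\chi_k)^{-1/2}\le\exp\{\rho(1+\rho)\vartheta L+o(L)\}.$$

For independent centered variables $T_j$, von Bahr and Esseen (1965) proved that $E|\sum T_j|^{1+\rho}\le2\sum E|T_j|^{1+\rho}$. Hence

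$$E\Big|\frac1{J'}\sum_j\Lambda_j-1\Big|^{1+\rho}\le C\exp\{-\rho L+\rho(1+\rho)\vartheta L+o(L)\}\to0.$$

The total variation distance between the average of the mixtures and the null therefore tends to zero. So the minimax power tends to $\alpha$.

*Step 2: critical values.* Suppose now that $\kappa^2\mathcal K_2>1$. Take any sequence of alternatives in $\mathcal A_n$, with corresponding $M$ and $\zeta=\zeta_n(M)$. It suffices to show that every subsequence has a further subsequence along which (7) has power tending to one.

Choose a grid index $j$ with $h_j/h\to1$, where $h$ is given by (6). For a fixed value of $\ell_i$, the numbers $R_i$ are distinct positive integers. Hence

$$\sum_iR_i^{-1}\le(1+\gamma_n)\{1+\ln(J+1)\}=\exp\{o(L)\}.$$

Also $\ln R_j\le\ln(J+1)=L+o(L)$. By Lemmas A.2 and A.3, for $r=0,2$ the critical value of $Z_r(h_j)/(\gamma_n\sigma_{Z,r})$ is at most

$$\sqrt{(\ln R_j)/L}+o_P(1)\ \le\ 1+o_P(1).\tag{A.9}$$

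The attainment argument in Theorem 2.1 gives

$$\frac{Z_0(h_j)}{\gamma_n\sigma_{Z,0}}\ge\{\kappa\sqrt{\mathcal K_0}-o_P(1)\}\frac{\zeta_\delta}\zeta.\tag{A.10}$$

This proves consistency if $\zeta_\delta/\zeta\to\infty$ or if $\kappa^2\mathcal K_0>1$. In the latter case one may use $Z_0$ alone, at the levels $\alpha/(J+1)$. That test depends only on the difference, which completes the claim about $\Pi^{\rm diff}$.

We may therefore assume that $\zeta_\delta/\zeta$ is bounded and, by Proposition 3.1(ii), that $m_1d_1\not\equiv m_2d_2$. Lemma A.1 and (A.4) then give $\sigma_{V,2}^2\asymp1/h_i$ at every grid bandwidth $h_i$.

By (A.5) and (A.7), the statistics $Z_2(h_j)/\sigma_{Z,2}$ and $\bar V_j$ have means $O(\gamma_n)$ and bounded variances. Passing to a subsequence, we obtain constants $z\in\mathbb R$ and $y\ge0$ such that

$$\frac{Z_2(h_j)}{\gamma_n\sigma_{Z,2}}\to z,\qquad\frac{\bar V_j}{\gamma_n}\to y\qquad\text{in probability}.$$

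Equations (A.5) and (A.6) give

$$EZ_2+EV_2\ge\{\kappa\sqrt{\mathcal K_2}-o(1)\}\,\gamma_n\,(\sigma_{Z,2}^2+\sigma_{V,2}^2)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$z_+^2+y^2\ge\kappa^2\mathcal K_2>1.\tag{A.11}$$

*Step 3: the pooled curve lowers the penalty.* Put $y_*=\min(y,1)$. We claim that

$$(\ln R_j)/L\le1-y_*^2+o_P(1).\tag{A.12}$$

This is immediate when $y_*=0$. Otherwise fix $0<x<y_*$. With probability tending to one, $\ell_j\ge x\gamma_n$, and on that event

$$R_j\le L^2+1+\#\{i\ge j+L^2:\bar V_i\ge x\gamma_n\}.$$

For these $i$ we have $h_i/h_j\le\exp(-L)$. By (A.7), uniformly in $i$,

$$0\le E\bar V_i\le CnM^2h_i^{2s+1/2}\le C\gamma_n(h_i/h_j)^{2s+1/2}=o(1),$$

and $\operatorname{Var}\bar V_i=1+o(1)$. Lemma A.2 gives

$$\Pr(\bar V_i\ge x\gamma_n)\le\exp\{-x^2L+o(L)\}.$$

The expected count is thus at most $\exp\{(1-x^2)L+o(L)\}$. Markov's inequality, followed by $x\uparrow y_*$, proves (A.12).

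*Step 4: conclusion.* If $y<1$, then (A.11) gives $z>\sqrt{1-y^2}$. By (A.9) and (A.12), $Z_2(h_j)$ rejects with probability tending to one.

If $y\ge1$, the critical value in (A.9) is at most $o_P(1)$. By (A.10), $Z_0(h_j)$ then rejects with probability tending to one. ∎

**Proof of Corollary 2.1.** We use the coupling of Brown and Low (1996). Let $C_{ij}$ be the quantile cells of $\Gamma_i$, and let $\bar f_i=f_i(x_{ij})$ on $C_{ij}$. In model (2) with drifts $\bar f_i$, the variables $n_i\int_{C_{ij}}\Gamma_i\,\mathrm dY_i$ are sufficient. They have exactly the law of the regression data.

The cells have length $O(1/n)$. The Kullback–Leibler divergence between the models with drifts $f_i$ and $\bar f_i$ is therefore

$$\frac n2\sum_i\int d_i(f_i-\bar f_i)^2\le\frac Cn\sum_i\|f_i'\|_2^2=o(1).$$

Tests thus transfer in both directions, with uniformly vanishing changes in level and power.

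The priors above are supported on $H_0^s[0,1]$, where $\|f'\|_2\le\|f^{(s)}\|_2$. They therefore satisfy the added restriction with probability tending to one. Since the limits are continuous in $\alpha$, the result follows. ∎
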